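\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\varepsilon_{\mathrm{op}}}
\newcommand{\OT}{\mathrm{OT}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{Near-Linear Bisimulation Metrics via Kat\v{e}tov Landmarks:\\
Relative-Error Certificates on All Pairs and Near-Optimal Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

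\begin{abstract}
Fixed-point iteration for the bisimulation metric $d$ of an $n$-state Markov decision process updates $\Theta(n^2)$ pairs per sweep. Shihab and Mondal (2026) update only $O(nk)$ pairs, but their error equals a coverage gap $\rho$ that can stay near the diameter at every sub-quadratic budget, even when $d$ is a line metric. We remove this term. Our main result is a deterministic algorithm that builds a distance oracle $F$ with $F\le d\le(1+\eps)F+\delta$ on \emph{all} pairs. The enclosure holds for every MDP. If $d$ has doubling dimension $\lambda$ and the action set and transition supports are bounded, the time is $n\,H\cdot O(H/\eps)^{\lambda}$ up to logarithmic factors. Here $H=\lceil\ln(2D/\delta)/(1-\gamma)\rceil$, $\gamma$ is the discount and $D$ is the a-priori diameter bound. The algorithm is given neither an embedding nor $\lambda$. A fixed-budget version makes $nk$ backups per sweep and has limiting error at most $\sigma_k/(1-\gamma)$ on every MDP, where $\sigma_k$ is at most twice the optimal $k$-center radius of $d$. Both results follow from one invariant: the bisimulation operator preserves approximate Kat\v{e}tov inequalities column by column. We also prove unconditional lower bounds for adaptive, randomized pair evaluation. The number of pairs our main algorithm covers is optimal up to polylogarithmic factors for each fixed integer $\lambda$, and improving the fixed-budget bound by a constant factor larger than two takes $\Omega(n^2)$ pairs. This settles the adaptive lower-bound question of Shihab and Mondal.
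\end{abstract}

\section{Introduction}
An agent can share experience between two states when every course of action has nearly the same consequences from both. The bisimulation metric $d$ of \citet{ferns2004} measures how far two states are from this ideal, and it underlies much work on state abstraction and representation learning \citep{castro2020,zhang2021}. It is a fixed point over pairs of states, so the standard iteration is quadratic in the number $n$ of states even when the MDP has a description of linear size.

\citet{shihab2026} ask whether low-dimensional geometry allows a sub-quadratic computation with a checkable guarantee. They use a nearest-neighbor index to select $O(nk)$ pairs, update these, and freeze the rest. Their main theorem bounds the limiting error by $\max(\rho,\eop/(1-\gamma))$, where $\eop$ is the backup error and $\rho$ is the largest initialization error of a frozen pair. With exact backups the error equals $\rho$. At a sub-quadratic budget almost all pairs are frozen, and on those pairs the certificate is the interval that was known at the start.

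The triangle inequality suggests inferring the missing entries from a few landmarks. The obstacle is a circularity: good landmarks depend on $d$, which is what we are computing. Suppose the current estimate has error $w$, so that its backup has error $\gamma w$. A cell of apparent radius $\theta$ is then only known to have true radius $\theta+\gamma w$. Rounding both arguments to landmarks gives the new error bound $3\gamma w+2\theta$, which does not contract for $\gamma\ge1/3$. Nor can one assume that the exact iterates are low-dimensional, since they may contain an arbitrary metric even when $d$ is close to a line (\S\ref{sec:examples}).

We round only \emph{one} argument. If $G$ is the backed-up estimate and $\pi(u)$ is the landmark assigned to $u$, the next estimate is
\begin{equation}\label{eq:single}
F(s,u)=\big(G(s,\pi(u))-G(u,\pi(u))\big)_+ .
\end{equation}
This function need not be symmetric or satisfy the triangle inequality. However, each column $F(\cdot,u)$ remains $1$-Lipschitz for the unknown metric $d$ and bounds $d$ from above up to a known slack. The first property keeps landmarks far apart in $d$, so there are few of them. The second makes the slack contract at rate $\gamma$.

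Our contributions are the following.
\begin{itemize}\setlength{\itemsep}{0pt}
\item We compute a $(1+\eps)$-approximate oracle for $d$, with additive slack $\delta$, in near-linear time whenever $d$ has bounded dimension (Theorem~\ref{thm:main}). The time is polylogarithmic in $1/\delta$ and polynomial in $1/\eps$ and $1/(1-\gamma)$.
\item With the per-sweep budget of \citet{shihab2026} and no geometric assumption, we replace $\rho$ by $\sigma_k/(1-\gamma)$ (Theorem~\ref{thm:error}). If $d$ has a $\lambda$-dimensional embedding of additive distortion $\eta$, known or not, the limiting error is at most $(\eta+O(k^{-1/\lambda}))/(1-\gamma)$ (Corollary~\ref{cor:embed}). They proved that reward-oblivious coverage admits no bound of this kind.
\item We prove nearly matching lower bounds for both algorithms in their pair-evaluation model (Proposition~\ref{prop:lower}). This raises their adaptive lower bound from $\Omega(n)$ to $\Omega(n^2)$.
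\item We derive a sparse embedding of the states and a certified bracket for the exact single-linkage clustering over all pairs (Corollary~\ref{cor:down}).
\end{itemize}

\section{Setup and Related Work}\label{sec:setup}
Let $(\Scal,\Acal,P,R,\gamma)$ be a finite MDP with $n=|\Scal|$, rewards in $[0,L]$ and $\gamma\in[0,1)$. Put $D=L/(1-\gamma)$. A \emph{cost} is a function $F:\Scal\times\Scal\to[0,\infty)$ with zero diagonal, not necessarily symmetric. Write $W^F(\mu,\nu)$ for the minimum of $\E F(X,Y)$ over couplings $X\sim\mu$, $Y\sim\nu$. The operator
\[
(TF)(s,u)=\max_{a\in\Acal}\Big[\,|R(s,a)-R(u,a)|+\gamma\,W^F\big(P(\cdot\mid s,a),P(\cdot\mid u,a)\big)\Big]
\]
maps costs to costs and is a monotone $\gamma$-contraction in the sup-norm. Its unique fixed point is a pseudometric $d\le D$ \citep{ferns2004}. A \emph{backup} evaluates one entry of $TF$, or of an approximation $BF$. An algorithm \emph{covers} a pair if it backs up that pair at least once. Running times count arithmetic operations and memory accesses.

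Two quantities describe the geometry of $d$. For $1\le k<n$, let
\[
\sigma_k=\max_{X\subseteq\Scal,\ |X|=k+1}\ \min_{s\ne u\in X}d(s,u).
\]
By the pigeonhole principle, $\sigma_k\le2r$ whenever $k$ balls of radius $r$ cover $\Scal$. For $x\ge1$, let $\kappa(x)$ be the largest size, over all $r>0$, of a set that has pairwise distances greater than $r$ and lies in a closed ball of radius $xr$. We say that $d$ has \emph{dimension $\lambda$ with constant $K$} if $\kappa(x)\le Kx^\lambda$ for all $x\ge1$. Doubling dimension $\lambda$ implies this with $K=4^\lambda$, by halving the radius $\lceil\log_2 2x\rceil$ times. An embedding into a $\lambda$-dimensional normed space with multiplicative distortion $C$ implies it with $K=(3C)^\lambda$, by comparing volumes.

Most algorithms for $d$ keep one variable per pair. Exact polynomial-time algorithms are due to \citet{chen2012} for Markov chains and to \citet{suilen2026} for MDPs with the discount in the input. Sampling \citep{ferns2006} and entropic regularization \citep{kemertas2022,calo2024} reduce the transport work per pair. On-the-fly computation \citep{bacci2013} explores only the pairs that a query needs, and partition refinement \citep{comanici2012,ruan2015} works with blocks of states. Both can end up handling quadratically many pairs. Learned representations \citep{castro2020,zhang2021} scale further but return no enclosure. The closest work is \citet{shihab2026}, from which we take the problem, the goal of a two-sided certificate and the lower-bound model.

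Our tools come from metric geometry. Functions with $|\varphi(s)-\varphi(s')|\le d(s,s')\le\varphi(s)+\varphi(s')$ describe one-point extensions of a metric space \citep{katetov1988}. Differences of landmark distances are the lower bounds used by \citet{goldberg2005}, and farthest-first selection is due to \citet{gonzalez1985}. Net hierarchies with neighbor lists give approximate search and distance oracles in doubling metrics \citep{krauthgamer2004,harpeled2006}, given access to the distances. Our contribution is an invariant that lets these constructions run inside the fixed-point iteration, before the distances are known. We know of no earlier near-linear relative-error algorithm for bisimulation metrics of bounded dimension.

\section{Algorithms: a Multiscale Oracle and Its Fixed-Budget Core}\label{sec:algo}
Algorithm~\ref{alg:multi} takes a target accuracy and adapts its work to the instance. Algorithm~\ref{alg:core} takes a budget and reports the accuracy that it achieved. Neither stores an $n\times n$ table. In sweep $t$, entries of $G=BF_t$ are computed on demand, and the stored ones define $F_{t+1}$ on all pairs.

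Algorithm~\ref{alg:multi} keeps a landmark set $\Lcal_j$ for each radius $r_j$. Landmarks persist from sweep to sweep. Each state $s$ receives a landmark $\pi_j(s)$ within $r_j$, and a list $\Ncal_j(s)$ of the landmarks within a larger reach $b_j$, both measured by $G(s,\cdot)$. The coarser level supplies the candidates
\begin{equation}\label{eq:cand}
\Ccal_j(s)=\{\ell\in\Lcal_j:\ \pi_{j-1}(\ell)\in\Ncal_{j-1}(s)\},
\end{equation}
where $\Lcal_j$ always means the current set. The next estimate is
\begin{equation}\label{eq:multi}
F_{t+1}(s,u)=\max_{0\le j\le J}\Big(\min\{G(s,\pi_j(u)),\,b_j\}-G(u,\pi_j(u))\Big)_+ .
\end{equation}
We will show that the minimum is a stored value if $\pi_j(u)\in\Ncal_j(s)$, and is $b_j$ otherwise.

\begin{algorithm}[t]
\caption{Multiscale landmark oracle}\label{alg:multi}
\begin{algorithmic}[1]
\State \textbf{input:} MDP; $\eps\in(0,1]$; $\delta\in(0,D)$
\State $H\gets\lceil\ln(2D/\delta)/(1-\gamma)\rceil$; \ $\alpha\gets\eps/(25H)$; \ write $r_j=2D\,4^{-j}$ and $b_j=r_j/\alpha$
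\State $F_0\gets0$; \ $w_0\gets D$; \ $t\gets0$; \ $\Lcal_0\gets\{\ell_0\}$ for any state $\ell_0$; \ all other $\Lcal_j$ start empty
\While{$w_t>\delta$}
  \State let $G=BF_t$ and $J=\max\{j:b_j\ge w_t\}$
  \State for each $s$: $\Ncal_0(s)\gets\{\ell_0\}$; \ $\pi_0(s)\gets\ell_0$; \ store $G(s,\ell_0)$
  \For{$j=1,\dots,J$}
    \State for each $s$ in turn: if $G(s,\ell)>r_j$ for all $\ell\in\Ccal_j(s)$, add $s$ to $\Lcal_j$\label{line:insert}
    \State for each $s$: $\Ncal_j(s)\gets\{\ell\in\Ccal_j(s):G(s,\ell)\le b_j\}$, stored with these values\label{line:lists}
    \State for each $s$: $\pi_j(s)\gets$ a minimizer of $G(s,\cdot)$ on $\Ncal_j(s)$
  \EndFor
  \State define $F_{t+1}$ by \eqref{eq:multi}; \ $w_{t+1}\gets(\gamma+17\alpha)w_t$; \ $t\gets t+1$
\EndWhile
\State \textbf{return} $F=F_t$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Fixed-budget landmark iteration}\label{alg:core}
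\begin{algorithmic}[1]
\State \textbf{input:} MDP; budget $1\le k<n$
\State $F_0\gets0$; \ $w_0\gets D$
\For{$t=0,1,\dots$}
  \State let $G=BF_t$, and let $\ell_1$ be any state
  \For{$i=1,\dots,k$}
    \State store the column $G(\cdot,\ell_i)$; \ $\ell_{i+1}\gets$ a maximizer of $s\mapsto\min_{h\le i}G(s,\ell_h)$
  \EndFor
  \State for each $u$: $\pi(u)\gets$ a minimizer of $G(u,\cdot)$ on $\{\ell_1,\dots,\ell_k\}$
  \State $\theta_t\gets\max_uG(u,\pi(u))$
  \State define $F_{t+1}$ by \eqref{eq:single}; \ $w_{t+1}\gets\gamma w_t+2\eop+2\theta_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Guarantees}\label{sec:theory}

\begin{assumption}[Sparse transitions]\label{asm:support}
Every distribution $P(\cdot\mid s,a)$ is supported on at most $m$ states.
\end{assumption}

\begin{assumption}[Backup accuracy]\label{asm:backup}
For every cost $F$, the function $BF$ is a cost and $\norm{BF-TF}_\infty\le\eop$. We write $\beta=2\eop/(1-\gamma)$. For exact backups, $\beta=0$.
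\end{assumption}

Both assumptions are in force below. The first is used only to convert backups into time. One backup reads at most $|\Acal|m^2$ entries of $F$ and solves $|\Acal|$ transport problems of size $m\times m$, each in time $\OT(m)\ge m^2$.

\begin{theorem}[Near-linear relative approximation on all pairs]\label{thm:main}
Let $H$ and $\alpha$ be as in Algorithm~\ref{alg:multi}, and suppose $\beta\le\alpha\delta/2$. Put
\[
\Lambda=1+\Big\lfloor\log_4\frac{2D}{\alpha\delta}\Big\rfloor,\qquad \kappa=\kappa(500H/\eps).
\]
On every MDP the algorithm stops after at most $H$ sweeps, and the following hold.
\begin{enumerate}
\item[(A)] \emph{(enclosure)} $F-\beta\le d\le(1+\eps)F+\delta$ on all pairs.
\item[(B)] \emph{(coverage)} The whole run covers at most $n\Lambda\kappa$ pairs and makes at most $2nH\Lambda\kappa$ backups.
\item[(C)] \emph{(time and space)} The time is $O\big(nH\Lambda\kappa\,|\Acal|\,(\OT(m)+m^2\Lambda\log n)\big)$. The oracle occupies $O(n\Lambda\kappa)$ space and returns any entry in $O(\Lambda\log n)$ time, with no further backups.
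\end{enumerate}
If $d$ has dimension $\lambda$ with constant $K$, then $\kappa\le K(500H/\eps)^\lambda$. In particular, for fixed $\lambda,K,\eps,\gamma,|\Acal|,m$ and $\delta=D/\mathrm{poly}(n)$, the time is $O(n\log^{\lambda+4}n)$.
\end{theorem}
\emph{Proof in Appendix~\ref{app:main}.} The dimension hypothesis concerns only the limit $d$, and it affects only the cost. Since $\kappa\le n$, a sweep never makes more than $2\Lambda n^2$ backups. The next theorem describes what a prescribed budget achieves.

\begin{theorem}[Anytime error without a coverage gap]\label{thm:error}
For every MDP and every $t\ge0$, Algorithm~\ref{alg:core} satisfies the following.
\begin{enumerate}
\item[(A)] \emph{(certificate)} $F_t-\beta\le d\le F_t+w_t$ on all pairs.
\item[(B)] \emph{(width)} $w_t\le2(\sigma_k+\beta)/(1-\gamma)+\gamma^tD$. With exact backups, the midpoint $\hat d_t=F_t+w_t/2$ therefore satisfies
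\[
\lVert\hat d_t-d\rVert_\infty\le\frac{\sigma_k}{1-\gamma}+\frac{\gamma^tD}{2}.
\]
\item[(C)] \emph{(cost)} A sweep makes $nk$ backups in $O(nk|\Acal|\OT(m))$ time. The estimate $F_t$ occupies $O(nk)$ space and has $O(1)$ query time.
\item[(D)] \emph{(combination)} Clipping any estimate $f$ entrywise to the interval in (A) gives error at most $\min\{\norm{f-d}_\infty,\ w_t+\beta\}$.
\end{enumerate}
\end{theorem}
\emph{Proof in Appendix~\ref{app:error}.} In (D) one may take for $f$ the iterate of \citet{shihab2026} with neighbor budget $k$. The combination costs $O(nk)$ backups per sweep and is never less accurate than their iterate, for any $\eop$. Section~\ref{sec:examples} shows that it can be more accurate by an unbounded factor.

\begin{corollary}[Existence of an embedding suffices]\label{cor:embed}
Suppose some map $\phi$ into a $\lambda$-dimensional normed space satisfies $\big|\norm{\phi(s)-\phi(u)}-d(s,u)\big|\le\eta$ for all $s,u$. Let $\Delta$ be the diameter of $d$. With exact backups and no access to $\phi$,
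\[
\lVert\hat d_t-d\rVert_\infty\le\frac1{1-\gamma}\Big(\eta+\frac{2(\Delta+\eta)}{(k+1)^{1/\lambda}-1}\Big)+\frac{\gamma^tD}{2}.
\]
\end{corollary}
\emph{Proof in Appendix~\ref{app:error}.}

We now show that little room is left in either theorem. In the \emph{pair-evaluation model} of \citet{shihab2026}, evaluating $(s,u)$ reveals, for each action, $|R(s,a)-R(u,a)|$ and the transport cost between the two successor distributions. We let the algorithm choose the ground cost. It must output estimates for all pairs from its evaluations alone. Both of our algorithms fit this model. The bounds below count \emph{distinct} pairs, allow adaptivity and randomization, and hold even if the transition kernel is disclosed in advance.

\begin{proposition}[Adaptive lower bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(i)] \emph{(Additive error.)} Let $n\ge4$ be even, $\gamma\in[0,1)$ and $\sigma>0$. For every algorithm that evaluates at most $q$ pairs, there is a deterministic MDP with $L=2\sigma$, and with $\sigma_k\le\sigma$ for all $k\ge2$, on which its output $\hat d$ satisfies
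\[
\E\lVert\hat d-d\rVert_\infty\ge\Big(1-\frac{4q}{n^2}\Big)\frac{\sigma}{2(1-\gamma)}.
\]
\item[(ii)] \emph{(Relative error.)} Let $\lambda\ge1$ be an integer, $\gamma\in[1/2,1)$, $\eps\in(0,1/8]$, $n\ge(\eps(1-\gamma))^{-\lambda}$ and $\delta=1/4$. There is a family of deterministic $n$-state MDPs, with $L=n+1$ and $\kappa(x)\le4(20x)^\lambda$, that has the following property. Suppose that on each member an algorithm outputs, with probability at least $2/3$, a function $F$ with $F-\delta\le d\le(1+\eps)F+\delta$ on all pairs. Then on some member its expected number of evaluated pairs is at least
\[
\frac n{24}\Big(\frac1{16\,\eps(1-\gamma)}\Big)^{\lambda}.
\]
\end{enumerate}
\end{proposition}
\emph{Proof in Appendix~\ref{app:lower}.} By (i), no algorithm that covers $o(n^2)$ pairs can improve the worst-case bound $\sigma_k/(1-\gamma)$ by a factor beyond $2+o(1)$. On the family in (ii) we have $D/\delta\le4n(n+1)$, so $H=O(\log n)/(1-\gamma)$ and $\Lambda=O(\log n)$. Algorithm~\ref{alg:multi} therefore covers at most $n\,(\eps(1-\gamma))^{-\lambda}\,O(\log n)^{\lambda+1}$ pairs. Its coverage has the optimal exponent in each of $n$, $1/\eps$ and $1/(1-\gamma)$.

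\subsection{Certified Embeddings and Downstream Aggregation}
Let $\Pi_\tau$ be the exact single-linkage clustering at threshold $\tau$, that is, the components of the graph of pairs with $d\le\tau$. At sub-quadratic cost, the certificate of \citet{shihab2026} brackets the clustering formed from covered pairs. Ours brackets the clustering formed from all pairs.

\begin{corollary}[Embedding and aggregation]\label{cor:down}
Assume exact backups. The tables left by Algorithm~\ref{alg:multi} yield each of (a) and (b) in $O(n\Lambda\kappa)$ further time.
\begin{enumerate}
\item[(a)] A map $\Phi:\Scal\to\ell_\infty$ with at most $\Lambda\kappa$ nonzero coordinates per state, such that
$\norm{\Phi(s)-\Phi(u)}_\infty\le d(s,u)\le(1+\eps)\norm{\Phi(s)-\Phi(u)}_\infty+\delta$.
\item[(b)] For any $\tau\in(0,D]$, a partition $\hat\Pi_\tau$ such that $\Pi_\tau$ refines $\hat\Pi_\tau$ and $\hat\Pi_\tau$ refines $\Pi_{(1+\eps)\tau+\delta}$.
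\item[(c)] In sweep $t$ of Algorithm~\ref{alg:core}, every fiber of $\pi$ has diameter at most $w_{t+1}$. Up to the additive term $\gamma^{t+1}D$, this is within a factor $2/(1-\gamma)$ of the best maximum diameter of a partition into $k$ classes.
\end{enumerate}
\end{corollary}
\emph{Proof in Appendix~\ref{app:down}.}

\section{Worked Examples}\label{sec:examples}
The examples below are exact calculations. We report no experiments.

\paragraph{A line on which freezing fails.}
Take one action and two absorbing states $\bot,\top$ with rewards $0$ and $L$. Add states $s_1,\dots,s_N$ of reward $0$, where $s_i$ moves to $\top$ with probability $i/N$ and to $\bot$ otherwise. Then $d$ is the line metric with $\bot$ at $0$, $s_i$ at $\gamma Di/N$ and $\top$ at $D$. For each fixed $\xi>0$, there are $\Theta(N^2)$ pairs $(s_i,s_j)$ at distance at least $(1-\xi)\gamma D$. Both initializations of \citet{shihab2026} vanish on these pairs. Every covered set of size $o(n^2)$ therefore has $\rho\ge(1-o(1))\gamma D$. In contrast, $\sigma_k\le D/k$ and $\kappa(x)\le3x$. For fixed $\gamma$, Algorithm~\ref{alg:core} has limiting error $O(D/k)$ and Algorithm~\ref{alg:multi} runs in near-linear time.

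\paragraph{High-dimensional iterates with a low-dimensional limit.}
Let $\gamma>0$ and give the same chain $N$ actions with identical transitions. Set $R(s_i,a)=g(i,a)$, where $g$ is any metric on $\{1,\dots,N\}$. On the states $s_i$, the first iterate $T0$ equals $g$, while $d(s_i,s_j)=g(i,j)+\gamma D|i-j|/N$. Once $g$ is scaled down enough, $d$ is within a factor two of a line metric. Theorem~\ref{thm:main} then applies with $\lambda=1$, whatever the dimension of $g$.

\paragraph{Lipschitz dynamics.}
Let $\Scal$ lie in a $\lambda$-dimensional normed space. Suppose that
$K_0\norm{s-u}\le\max_a|R(s,a)-R(u,a)|\le K_1\norm{s-u}$ with $K_0>0$. Suppose also that each map $s\mapsto P(\cdot\mid s,a)$ is $K_P$-Lipschitz in Wasserstein distance, with $\gamma K_P<1$. Induction on $T^t0$ gives
$K_0\norm{s-u}\le d(s,u)\le K_1\norm{s-u}/(1-\gamma K_P)$. Hence $d$ has dimension $\lambda$ with a constant independent of $n$. The algorithm does not need the coordinates of the states.

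\section{Discussion}
\paragraph{Why the earlier obstruction does not apply.}
The quadratic lower bound of \citet{shihab2026} concerns pairs selected without looking at rewards, and their error identity concerns iterations that freeze the other pairs. We select landmarks from backed-up values, and every sweep recomputes the estimate for every pair implicitly. Their hard instance for oblivious coverage has at most three classes of bisimilar states. On it $\sigma_3=0$, so Algorithm~\ref{alg:core} converges to $d$ with $3n$ exact backups per sweep.

\paragraph{Limits of the upper bounds.}
The constants in Theorem~\ref{thm:main} are large and unoptimized, so Algorithm~\ref{alg:core} is the more plausible starting point for an implementation. Inexact backups enter the width in Theorem~\ref{thm:error} as $\eop/(1-\gamma)^2$, against $\eop/(1-\gamma)$ in the earlier bound. Part (D) retains whichever bound is smaller.

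\paragraph{Limits of the lower bounds.}
Proposition~\ref{prop:lower} nearly determines the necessary coverage, but Algorithm~\ref{alg:multi} may back up a covered pair in each of its $H$ sweeps. We do not know whether that factor is needed. The hard instances also use one action per hidden pair. They give no super-linear time bound for a constant number of actions, and we leave that question open.

\section{Conclusion}
A pair need not be updated for its bisimulation distance to be certified. Keeping the columns of the estimate approximately Kat\v{e}tov lets a few landmarks control all pairs throughout the iteration. With $nk$ backups per sweep, the limiting error is at most $\sigma_k/(1-\gamma)$. In bounded dimension, near-linear time gives relative error $\eps$ down to polynomially small distances. In the pair-evaluation model, the first bound is optimal within a factor of two and the coverage of the second within polylogarithmic factors.

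\appendix
\section*{Technical Appendix}

\section{The Kat\v{e}tov Invariant}\label{app:inv}
For $c\ge1$ and $w\ge0$, call a cost $F$ \emph{$(c,w)$-certified} if, for all states $s,s',u$,
\begin{align}
F(s,u)&\le F(s',u)+d(s,s')+\beta,\tag{K1}\label{K1}\\
d(s,s')&\le c\,\big(F(s,u)+F(s',u)\big)+w.\tag{K2}\label{K2}
\end{align}
The zero cost is $(1,D)$-certified. Taking $s'=u$ shows that a $(c,w)$-certified cost satisfies
\begin{equation}\label{eq:enclose}
F-\beta\le d\le cF+w.
\end{equation}
Condition \eqref{K1} concerns one column at a time. It is preserved when we subtract a constant from a column, take its minimum or maximum with a constant, or take the pointwise maximum of several columns. Hence, if $G$ satisfies \eqref{K1}, so do the functions \eqref{eq:single} and \eqref{eq:multi}. Both are nonnegative and vanish at $s=u$, so they are costs.

\begin{lemma}[Backups preserve the invariant]\label{lem:backup}
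If $F$ is $(c,w)$-certified, then $BF$ is $(c,\gamma w+2c\eop)$-certified. Moreover $BF\le d+\beta-\eop$.
\end{lemma}
\begin{proof}
Fix $s,s',u$ and an action, and let $\mu,\mu',\nu$ be the three successor distributions. Two couplings with a common marginal can be glued by drawing the common coordinate first and then the other two from their conditional laws.

Glue a $d$-optimal coupling $(X,X')$ of $\mu,\mu'$ to an $F$-optimal coupling $(X',Y)$ of $\mu',\nu$. Taking expectations in \eqref{K1} at $(X,X',Y)$ gives
\[
W^F(\mu,\nu)\le\E F(X,Y)\le W^F(\mu',\nu)+W^d(\mu,\mu')+\beta.
\]
Next glue $F$-optimal couplings $(X,Y)$ of $\mu,\nu$ and $(X',Y)$ of $\mu',\nu$. Taking expectations in \eqref{K2} gives
\[
W^d(\mu,\mu')\le\E\, d(X,X')\le c\,\big(W^F(\mu,\nu)+W^F(\mu',\nu)\big)+w.
\]
Multiply each inequality by $\gamma$, add the corresponding triangle inequality for the rewards, and maximize over actions. Since $Td=d$ and $c\ge1$,
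\begin{align*}
TF(s,u)&\le TF(s',u)+d(s,s')+\gamma\beta,\\
d(s,s')&\le c\,\big(TF(s,u)+TF(s',u)\big)+\gamma w.
\end{align*}
Replacing $TF$ by $BF$ adds at most $2\eop$ to the first slack and $2c\eop$ to the second, and $\gamma\beta+2\eop=\beta$. Finally, the first line at $s'=u$ gives $TF\le d+\gamma\beta$. Hence $BF\le d+\gamma\beta+\eop=d+\beta-\eop$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Parameters.}
We have $\alpha\le1/25$ and $17\alpha H\le0.68<\ln2\le(1-\gamma)H$. Thus $\gamma+17\alpha<1$, the sequence $w_t$ decreases, and
\[
(\gamma+17\alpha)^HD\le e^{-(1-\gamma)H}e^{0.68}D\le\delta.
\]
So there are at most $H$ sweeps. Put $c_t=(1+9\alpha)^t$. For $t\le H$ we have $c_t\le e^{0.36\eps}\le1+\eps\le2$.

In an executed sweep, $\delta<w_t\le D\le b_0$. Hence $J$ exists, $J+1\le\Lambda$, and
\begin{equation}\label{eq:scales}
b_J<4w_t,\qquad w_t\le b_j\quad\text{and}\quad\beta\le r_j/2\quad\text{for all }j\le J.
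\end{equation}

We prove by induction that $F_t$ is $(c_t,w_t)$-certified. This holds for $t=0$. Assume it at the start of an executed sweep $t$. Since $2c_t\eop\le2\beta\le\alpha w_t$, Lemma~\ref{lem:backup} shows that
\begin{equation}\label{eq:G}
G=BF_t\ \text{ is }\ \big(c_t,(\gamma+\alpha)w_t\big)\text{-certified}.
\end{equation}
In particular, for all $j\le J$ and all states $s,\ell,p$,
\begin{equation}\label{eq:crude}
d(s,\ell)\le2\big(G(s,p)+G(\ell,p)\big)+b_j.
\end{equation}

\begin{lemma}[The hierarchy]\label{lem:hier}
In this sweep, the following hold for $0\le j\le J$.
\begin{enumerate}
\item[(a)] After level $j$ is processed, $\Ncal_j(s)=\{\ell\in\Lcal_j:G(s,\ell)\le b_j\}$ and $G(s,\pi_j(s))\le r_j$ for every $s$.
\item[(b)] A state added to $\Lcal_j$ is at $d$-distance greater than $r_j/2$ from every state already in $\Lcal_j$.
\item[(c)] If $j\ge1$, every candidate $\ell\in\Ccal_j(s)$ satisfies $d(s,\ell)\le10b_j$.
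\end{enumerate}
\end{lemma}
\begin{proof}
At level $0$ nothing is added, and (a) follows from $G\le d+\beta\le2D=r_0$. Let $j\ge1$ and assume (a) at level $j-1$. Note that $b_{j-1}=4b_j$ and $r_{j-1}=4\alpha b_j$.

We first show that no nearby landmark is missed. Let $\ell$ be in the current set $\Lcal_j$, with $G(s,\ell)\le b_j$. Taking $p=\ell$ in \eqref{eq:crude} gives $d(s,\ell)\le3b_j$. By \eqref{K1} and \eqref{eq:scales},
\[
G(s,\pi_{j-1}(\ell))\le r_{j-1}+3b_j+\beta\le(3+4.5\alpha)b_j\le b_{j-1}.
\]
So $\pi_{j-1}(\ell)\in\Ncal_{j-1}(s)$, which means $\ell\in\Ccal_j(s)$. This proves the description of $\Ncal_j(s)$ in (a).

After $s$ is treated in line~\ref{line:insert}, some landmark $\ell$, possibly $s$ itself, has $G(s,\ell)\le r_j$. This completes (a). If $s$ is added, then $G(s,\ell)>r_j$ for every candidate, and $G(s,\ell)>b_j\ge r_j$ for every other current landmark. Hence $d(s,\ell)>r_j-\beta\ge r_j/2$, which is (b). For (c), take $p=\pi_{j-1}(\ell)$ in \eqref{eq:crude}:
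\[
d(s,\ell)\le2(b_{j-1}+r_{j-1})+b_j=(9+8\alpha)b_j\le10b_j.\qedhere
\]
\end{proof}

\paragraph{The induction step.}
By Lemma~\ref{lem:hier}(a), the stored lists determine \eqref{eq:multi} exactly. By Appendix~\ref{app:inv}, $F_{t+1}$ is a cost satisfying \eqref{K1}. To prove \eqref{K2}, fix $s,s',u$ and put $\Sigma=F_{t+1}(s,u)+F_{t+1}(s',u)$. Let $j\le J$ be the largest level at which both $G(s,\pi_j(u))$ and $G(s',\pi_j(u))$ are at most $b_j$. Level $0$ qualifies, so $j$ exists. Neither value is truncated at level $j$, and $G(u,\pi_j(u))\le r_j$. Therefore
\[
G(s,\pi_j(u))+G(s',\pi_j(u))\le\Sigma+2r_j.
\]
If $j=J$, then $2r_j\le8\alpha w_t$ by \eqref{eq:scales}. If $j<J$, then one of the two values is truncated at level $j+1$. In that case
\[
\Sigma\ge b_{j+1}-r_{j+1}=\frac{(1-\alpha)b_j}{4},
\qquad\text{so}\qquad
2r_j=2\alpha b_j\le\frac{8\alpha}{1-\alpha}\Sigma\le9\alpha\Sigma.
\]
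In both cases, applying \eqref{eq:G} to the column $\pi_j(u)$ and using $c_t\le2$ gives
\[
d(s,s')\le c_t\big((1+9\alpha)\Sigma+8\alpha w_t\big)+(\gamma+\alpha)w_t\le c_{t+1}\Sigma+(\gamma+17\alpha)w_t.
\]
Thus $F_{t+1}$ is $(c_{t+1},w_{t+1})$-certified. At termination $c_t\le1+\eps$ and $w_t\le\delta$, so \eqref{eq:enclose} proves (A).

\paragraph{Coverage.}
Parts (b) and (c) of Lemma~\ref{lem:hier} refer to $d$, which is the same in every sweep. Fix $s$ and $j\ge1$, and consider all landmarks that belong to $\Ccal_j(s)$ at any moment of the run. They have pairwise distances greater than $r_j/2$ and lie within $10b_j$ of $s$. Since $10b_j/(r_j/2)=20/\alpha=500H/\eps$, there are at most $\kappa$ of them. Level $0$ contributes one pair per state. The run therefore covers at most $n\Lambda\kappa$ pairs. In a sweep, each candidate at each level is evaluated at most twice, in lines~\ref{line:insert} and~\ref{line:lists}. This proves (B).

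\paragraph{Time and space.}
At the start of level $j$, place the members of $\Lcal_j$ in buckets according to $\pi_{j-1}$, and update the buckets on each insertion. This takes $O(n)$ time. The set \eqref{eq:cand} is a union of $|\Ncal_{j-1}(s)|\le\kappa$ buckets and has at most $\kappa$ members, so it is listed in $O(\kappa)$ time. Sort each $\Ncal_j(s)$ by state index. An entry of \eqref{eq:multi} then costs one binary search per level, so a backup costs $O(|\Acal|(\OT(m)+m^2\Lambda\log n))$. The resulting bound for the backups dominates the cost of bucketing and sorting. Only the lists of two consecutive sweeps are kept. This proves (C).\qed

\section{Proof of Theorem~\ref{thm:error} and Corollary~\ref{cor:embed}}\label{app:error}

\paragraph{Proof of Theorem~\ref{thm:error}.}
\emph{Certificate.} We show by induction that $F_t$ is $(1,w_t)$-certified, which gives (A) by \eqref{eq:enclose}. This holds for $t=0$. If it holds for $t$, then $G$ is $(1,\gamma w_t+2\eop)$-certified by Lemma~\ref{lem:backup}. By Appendix~\ref{app:inv}, $F_{t+1}$ is a cost satisfying \eqref{K1}. Also $G(s,\pi(u))\le F_{t+1}(s,u)+\theta_t$ for all $s,u$. Hence
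\[
d(s,s')\le G(s,\pi(u))+G(s',\pi(u))+\gamma w_t+2\eop\le F_{t+1}(s,u)+F_{t+1}(s',u)+w_{t+1}.
\]

\emph{Width.} We claim that $\theta_t\le\sigma_k+\beta-\eop$. This is clear if $\theta_t=0$. Otherwise, for $h<i\le k+1$, the selection rule gives
\[
G(\ell_i,\ell_h)\ge\min_{h'<i}G(\ell_i,\ell_{h'})=\max_s\min_{h'<i}G(s,\ell_{h'})\ge\theta_t>0.
\]
So $\ell_1,\dots,\ell_{k+1}$ are distinct. By the last statement of Lemma~\ref{lem:backup}, their pairwise distances are at least $\theta_t-\beta+\eop$, which proves the claim. It follows that $w_{t+1}\le\gamma w_t+2(\sigma_k+\beta)$. Summing the geometric series gives (B).

\emph{Cost and combination.} An entry of \eqref{eq:single} takes three table lookups. Running minima give all landmarks and the map $\pi$ in $O(nk)$ time beyond the backups. This proves (C). Projecting a number onto an interval that contains $d(s,u)$ cannot move it away from $d(s,u)$, and leaves an error no larger than the length of the interval. This proves (D).\qed

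\paragraph{Proof of Corollary~\ref{cor:embed}.}
By Theorem~\ref{thm:error}(B), it suffices to bound $\sigma_k$, and we may assume $\sigma_k>\eta$. Take $k+1$ states attaining $\sigma_k$. Their images are pairwise at least $\sigma_k-\eta$ apart and lie in a ball of radius $\Delta+\eta$. The open balls of radius $(\sigma_k-\eta)/2$ around the images are disjoint, so comparing volumes gives
$k+1\le\big(1+2(\Delta+\eta)/(\sigma_k-\eta)\big)^\lambda$.
Solving for $\sigma_k$ gives the result.\qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
We start from a device of \citet{shihab2026}. If an action pays $1$ at one state, $\pm1$ at a second and $0$ elsewhere, then only the pair formed by those two states reveals the sign. We add transitions that let this pair collect its reward difference repeatedly, while nearby states merge after one use. Rewards below are at least $-1$. Adding $1$ to all of them changes neither $d$ nor any evaluation.

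All instances in a family share one deterministic transition kernel. For such a kernel, unrolling $d=Td$ shows that $d(s,u)$ is the supremum of $\sum_{t\ge0}\gamma^t|R(s_t,a_t)-R(u_t,a_t)|$ over action sequences applied to both states. We call $|R(s_t,a_t)-R(u_t,a_t)|$ the \emph{gain} at step $t$.

\paragraph{Part (i): additive error.}
By scaling, take $\sigma=1$. Let $N=n/2$. The states are $x_1,\dots,x_N,y_1,\dots,y_N$, and the actions are the pairs $(i,j)\in\{1,\dots,N\}^2$. Action $(i,j)$ sends every $x$-state to $x_i$ and every $y$-state to $y_j$. In the \emph{null} instance it pays $1$ at $x_i$ and at $y_j$, and $0$ elsewhere. The instance \emph{planted} at $(i,j)$ differs only in that this action pays $-1$ at $y_j$.

Two states on the same side gain at most $1$ and then merge. Any three states include two on the same side, so $\sigma_k\le1$ for $k\ge2$ in every instance. In the null instance every gain is at most $1$, so $d(x_i,y_j)\le1/(1-\gamma)$. In the instance planted at $(i,j)$, repeating that action gives $d(x_i,y_j)=2/(1-\gamma)$.

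Fix the algorithm's random string and run it on the null instance. For at least $N^2-q$ positions $(i,j)$, it never evaluates $\{x_i,y_j\}$. For each such position its run on the planted instance is identical, so the two errors sum to at least $1/(1-\gamma)$. Now choose the null instance with probability $1/2$ and a uniformly random planted instance otherwise. The expected error is at least $(1-q/N^2)/(2(1-\gamma))$ for every random string. Some fixed instance therefore has at least this expected error.\qed

\paragraph{Part (ii): construction.}
Put
\[
\Gamma=\frac1{1-\gamma^2},\qquad M=\Big\lfloor\frac{\Gamma}{4\eps}\Big\rfloor,\qquad N=M^\lambda,\qquad Q=\Big\lfloor\frac n{4N}\Big\rfloor,\qquad C=\frac{M}{\gamma\Gamma}.
\]
Then $M\ge\Gamma/(8\eps)$, so $M\ge\Gamma$ and $M\ge1/(16\eps(1-\gamma))$. Also $4N\le(\Gamma/\eps)^\lambda\le n$, so $Q\ge n/(8N)$.

Let $V=\{0,\dots,M-1\}^\lambda$. A state is a triple $(g,v,e)$, with \emph{group} $g\in\{1,\dots,2Q\}$, \emph{position} $v\in V$ and \emph{parity} $e\in\{0,1\}$. There are three kinds of action, and all rewards not listed are zero.
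\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{Test $(h,p,p')$}, for $1\le h\le Q$ and $p,p'\in V$, pays $1$ at $(2h-1,p,0)$ and at $(2h,p',0)$. It keeps the group and flips the parity. It sets the position to $p$ in odd groups and to $p'$ in even groups.
\item \emph{Collect} pays $Cg$ at each state $(g,v,1)$. It flips the parity and changes nothing else.
\item \emph{Probe $i$}, for $1\le i\le\lambda$, pays $v_i$ at $(g,v,e)$ and sends all states to one fixed state.
\end{itemize}
This is the null instance. The instance planted at $(h,p,p')$ changes the reward of that test at $(2h,p',0)$ to $-1$. The change is visible only at the \emph{critical pair} $\{(2h-1,p,0),(2h,p',0)\}$. There are $QN^2$ distinct critical pairs.

To reach exactly $n$ states, add copies of one state of parity $1$. They have zero test rewards and are at distance zero from the original, so they reveal no sign and do not affect $\kappa$. Since $C\le2M$ and $4QM\le n$, all rewards lie in $[-1,n]$.

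\paragraph{Part (ii): dimension.}
For states of equal parity, put $\varrho=\max\{M|g-g'|,\norm{v-v'}_\infty\}$. We claim that $\varrho\le d\le5\varrho$ on such pairs, in every instance.

Consider first two distinct states of the same group. Collecting gains nothing and keeps their positions. The first test gains at most $1$ and merges them. The first probe gains at most $\norm{v-v'}_\infty$ and merges them, and an immediate probe attains this value. So $d=\varrho$.

For different groups, $\varrho=M|g-g'|$. Collecting forever has discounted gain $\varrho$ from parity $0$ and $\varrho/\gamma$ from parity $1$, so $d\ge\varrho$. Along any sequence, the discounted gains of collect actions, tests and probes are at most $\varrho/\gamma\le2\varrho$, $2\Gamma\le2\varrho$ and $M\le\varrho$, respectively. This proves the claim.

Now take a set with pairwise $d$-distances greater than $r$ in a ball of radius $xr$, and restrict it to one parity. Put $r'=r/5$ and $y=10x$. Its pairwise $\varrho$-distances lie in $(r',yr']$. A cube of side $z$ holds at most $(1+z/r')^\lambda$ positions with this separation. There are three cases.
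\begin{itemize}\setlength{\itemsep}{0pt}
\item If $r'\ge M$, each group contributes at most one state, and the size is at most $1+y$.
\item If $yr'<M$, only one group contributes, and the size is at most $(1+y)^\lambda$.
\item Otherwise $1<M/r'\le y$. The size is at most
$(1+yr'/M)(1+M/r')^\lambda\le2^{\lambda+1}y\,(M/r')^{\lambda-1}\le2(2y)^\lambda$.
\end{itemize}
Adding the two parities gives $\kappa(x)\le4(20x)^\lambda$.

\paragraph{Part (ii): the gap.}
Start from a critical pair in the null instance. Until a probe is used, even steps gain at most $1$ and odd steps gain at most $C$. These bounds have discounted totals $\Gamma$ and $C\gamma\Gamma=M$. A probe at step $t$ contributes at most $\gamma^tM$ and ends all gains. It is paid for by the unused odd steps, since $\sum_{i\ge t,\ i\text{ odd}}\gamma^iC\ge\gamma^tM$. Hence $d\le M+\Gamma$ at this pair. In the instance planted there, alternating the planted test with collecting gives $d\ge M+2\Gamma$.

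An output valid for both instances would satisfy $F\le M+\Gamma+\delta$ and $M+2\Gamma\le(1+\eps)F+\delta$ at this pair. Since $\delta=1/4\le\Gamma/4$, this would force
\[
\Gamma\le\eps M+\eps\Gamma+(2+\eps)\delta\le\Big(\frac14+\frac18+\frac{17}{32}\Big)\Gamma<\Gamma.
\]
Run the algorithm on both instances with the same random string. With probability at least $1/3$ both outputs are valid, and hence differ. The runs agree until the critical pair is evaluated, so the run on the null instance evaluates it with probability at least $1/3$. Summing over critical pairs, the expected number of pairs evaluated on the null instance is at least $QN^2/3\ge nN/24$. The lower bound on $M$ completes the proof.\qed

\section{Proof of Corollary~\ref{cor:down}}\label{app:down}
In (a) and (b), let $t$ index the last sweep. Then $F=F_{t+1}$, $c_{t+1}\le1+\eps$ and $w_{t+1}\le\delta$. Recall that $\beta=0$.

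\emph{(a).} Give $\Phi(s)$ the coordinate $(b_j-G(s,\ell))_+$ for each $j\le J$ and $\ell\in\Lcal_j$. This coordinate vanishes unless $\ell\in\Ncal_j(s)$. By \eqref{K1} it is $1$-Lipschitz, so $\norm{\Phi(s)-\Phi(u)}_\infty\le d(s,u)$. The $j$th term of \eqref{eq:multi} is the positive part of coordinate $(j,\pi_j(u))$ of $\Phi(u)-\Phi(s)$. Hence $F(s,u)\le\norm{\Phi(s)-\Phi(u)}_\infty$, and Theorem~\ref{thm:main}(A) gives the other inequality.

\emph{(b).} Let $j\le J$ be the largest level with $b_j\ge2\tau$; level $0$ qualifies. Either $j=J$ and $r_j<4\alpha w_t$, or $j<J$ and $r_j<8\alpha\tau$. Link $s$ to $\ell\in\Lcal_j$ whenever $G(s,\ell)\le\tau+r_j$. Since $\tau+r_j\le b_j$, all links appear in the stored lists. Let $\hat\Pi_\tau$ consist of the components of this graph.

If $d(s,u)\le\tau$, then \eqref{K1} shows that both $s$ and $u$ are linked to $\pi_j(u)$. So $\Pi_\tau$ refines $\hat\Pi_\tau$. By \eqref{eq:G}, every link satisfies
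\[
d(s,\ell)\le c_t(\tau+r_j)+(\gamma+\alpha)w_t\le c_t(1+8\alpha)\tau+(\gamma+9\alpha)w_t\le(1+\eps)\tau+\delta.
\]
So $\hat\Pi_\tau$ refines $\Pi_{(1+\eps)\tau+\delta}$.

\emph{(c).} If $\pi(s)=\pi(s')=\ell$, then $d(s,s')\le G(s,\ell)+G(s',\ell)+\gamma w_t\le w_{t+1}$. Every partition into $k$ classes has a class of diameter at least $\sigma_k$, by the pigeonhole principle. Theorem~\ref{thm:error}(B) gives the stated factor.\qed

\end{document}
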